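# Exact asymptotic minimax risk for periodic Gaussian regression when adversarial attacks reach the training inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Yang showed that, when test inputs are attacked, the minimax sup-norm risk of regression has the order of the standard minimax risk plus an ideal adversarial loss. We determine how far this formula extends when the adversary also sees the training sample and perturbs its inputs. We treat periodic Hölder classes of any smoothness $\beta$ and dimension $d$, with uniform design and Gaussian noise of known variance. The perturbation set is $r_nK$, where $K$ is compact, symmetric and contains the origin, and $r_n$ is polynomially small. We find the minimax risk with its exact asymptotic constant. The sum formula survives if and only if $r_n=O\{(\log n/n)^{(\beta+1)/(2\beta+d)}\}$. One variational problem gives the risk below, at and above this threshold. Its value interpolates between the Korostelev–Donoho constant and the best constant in a Landau–Kolmogorov inequality for the divergence operator. The asymptotic risk depends on $K$ only through its convex hull, but it is not determined by the diameter of $K$. Three examples give explicit values.

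## 1 Introduction

Small, deliberately chosen changes to the inputs of a fitted model can cause large prediction errors. The statistical theory of such attacks usually assumes that the model was trained on clean data. In many applications, however, training and test inputs pass through the same sensor or the same hands. An adversary who can perturb the latter can then perturb the former, even if the responses are secure.

For clean training data, Peng and Yang (2024) proved that the adversarial minimax sup-norm risk is, within a factor of two, the standard minimax risk plus the largest ideal adversarial loss over the function class. For $\beta$-Hölder functions of $d$ variables and perturbations of size $r_n$, this gives the rate

$$\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}+r_n^{1\wedge\beta}.\tag{1.1}$$

The perturbation set enters only through its diameter. Since their bounds match, it is natural to ask how much of the assumption of clean training data can be dropped, and what replaces (1.1) beyond that point.

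This paper answers the question exactly for periodic Hölder classes, uniform design, Gaussian noise, and symmetric perturbation sets $r_nK$ of polynomially small size. We prove that the minimax risk is

$$\{1+o(1)\}\,A(\lambda_n)\,\psi_n .$$

Here $\psi_n$ is the standard rate, $\lambda_n$ is the ratio of $r_n$ to a critical radius of order $(\log n/n)^{(\beta+1)/(2\beta+d)}$, and $A$ is the value of a convex variational problem. The function $A$ is strictly increasing and unbounded, and we find its exact growth. Formula (1.1) therefore fails as soon as $\lambda_n\to\infty$, although the ideal adversarial loss is negligible compared with the risk throughout.

The mechanism is that an adversary who sees the responses can move observations with positive noise in one direction and those with negative noise in another. This hides features of the regression function that are much wider than $r_n$.

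### 1.1 Related work

*Attacks on test inputs.* Peng and Yang (2025) extended (1.1) to $L_q$-risks and constructed adaptive estimators. Later work treats interpolating estimators (Peng and Yang, 2026), neural tangent kernels (Hou, 2026) and classification (Zhang et al., 2026). These results concern clean training samples.

*Contaminated training data.* Du et al. (2018) and Zhao and Wan (2023) study nonparametric regression when a fraction of the sample is corrupted arbitrarily. The closest work to ours is Chao and Dobriban (2023), where every observation may be moved slightly. They obtain exact minimax risks for location and linear models, and rates for pointwise density estimation. Their density exponent tends to our exponent $\beta/(\beta+1)$ as the Wasserstein order tends to infinity. We obtain the exact constant in a nonparametric problem, including the range where contamination and noise are comparable.

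*Exact sup-norm constants.* Without attacks, the constant was found by Korostelev (1993) and Donoho (1994); Bertin (2004) and Gaïffas (2007) treat random design. We use Korostelev's prior of independent signs, and our variational problem extends Donoho's optimal recovery problem.

*Other related work.* Least favourable distributions and one-step estimators for shrinking neighbourhoods are classical in robust statistics (Rieder, 1994). Divergences of bounded vector fields appear in the dual form of total variation denoising (Meyer, 2001; Chambolle, 2004). Carpentier et al. (2021) used extreme Gaussian quantiles to gain logarithmic factors in a different contamination model.

### 1.2 Outline

Section 2 describes the model, and Section 3 states the results. Section 4 evaluates the constants in examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Problem setup

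Let $\mathcal X=\mathbb R^d/\mathbb Z^d$. The clean sample follows

$$Y_i=f(X_i)+\sigma\xi_i,\qquad i=1,\dots,n.$$

Write $\beta=k+\alpha$ with $k\in\mathbb N_0$ and $0<\alpha\le1$. For $g\in C^k(\mathbb R^d)$ put

$$[g]=\max_{|l|=k}\ \sup_{u\ne u'}\frac{|D^lg(u)-D^lg(u')|}{\|u-u'\|^\alpha},$$

where $\|\cdot\|$ is the Euclidean norm. The class $\mathcal F$ consists of the periodic functions with $[f]\le L$ and $\|f\|_\infty\le L$. The parameters $d,\beta,L,\sigma$ are positive, fixed and known.

**Assumption 1.** The $X_i$ are uniform on $\mathcal X$, the $\xi_i$ are standard normal, and all are independent.

**Assumption 2.** The perturbation set $\Delta_n=r_nK$ is known. The set $K\subset\mathbb R^d$ is fixed and compact, with $0\in K$, $K=-K$ and $K\neq\{0\}$. For some $a>0$ and all large $n$, $0\le r_n\le n^{-a}$.

The set $K$ need not be convex or full-dimensional. Thus all $\ell_p$-balls with $0<p\le\infty$, and their sparse versions, are allowed.

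An *attack* $\mathcal A$ is a measurable, possibly randomized rule that selects $\delta_1,\dots,\delta_n\in\Delta_n$ after seeing the clean sample. It may depend on $f$. The statistician observes $(Z_i,Y_i)$, where $Z_i=X_i+\delta_i$. With the loss of Peng and Yang (2024),

$$L_{\Delta_n}(f,\hat f)=\sup_{x\in\mathcal X}\sup_{\delta\in\Delta_n}|f(x)-\hat f(x+\delta)|,$$

the minimax risk is

$$V_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \sup_{\mathcal A}\ \mathbb E\,L_{\Delta_n}(f,\hat f).$$

We address two questions.

**Q1.** For which radii does $V_n$ still have the order (1.1)?

**Q2.** What is the exact asymptotic value of $V_n$, and which procedure attains it?

We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $\xi$ denotes a standard normal variable. Let $\bar K$ be the convex hull of $K$, and let $|z|_K=\max_{v\in K}v\cdot z$. Let $\mathcal V$ be the set of smooth, compactly supported vector fields on $\mathbb R^d$ with values in $\bar K$. On pairs $(u,y)\in\mathbb R^d\times\mathbb R$, let $\mu$ be the product of Lebesgue measure and $N(0,1)$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\mu$.

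## 3 Main results

The standard bandwidth, the standard rate and the normalized attack strength are

$$h_n=\Big(\frac{2d}{2\beta+d}\,\frac{\sigma^2\log n}{L^2n}\Big)^{1/(2\beta+d)},\qquad \psi_n=Lh_n^\beta,\qquad \lambda_n=\frac{\sigma r_n}{Lh_n^{\beta+1}}.$$

### 3.1 The information left by an attack

We first motivate the definitions. Use the local coordinates $u=(x-x_0)/h_n$ and $y=Y/\sigma$. To first order, a bump $\psi_ng(u)$ changes the log-density of an observation by $(\psi_n/\sigma)\,yg(u)$. Moving the inputs with mean displacement $r_nF(u)$ subtracts $(\psi_n/\sigma)\lambda_n\operatorname{div}F(u)$. The adversary may use a different field $F$ for each $y$.

For $\lambda\ge0$ and $\varphi\in L^2(\mathbb R^d)$, we therefore define

$$D_\lambda(\varphi)=\inf_{F\in\mathcal V}\|\varphi-\lambda\operatorname{div}F\|_2,$$

and

$$A(\lambda)=\sup\big\{g(0):\ g\in C_c^\infty(\mathbb R^d),\ [g]\le1,\ \mathbb E\,D_\lambda^2(\xi g)\le1\big\},\tag{3.1}$$

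$$B=\sup\big\{\operatorname{div}G(0):\ G\in\mathcal V,\ [\operatorname{div}G]\le1\big\}.\tag{3.2}$$

At $\lambda=0$ the last constraint in (3.1) reads $\|g\|_2\le1$, which is the optimal recovery problem of Donoho (1994).

Both constants have equivalent forms suited to estimation. A *kernel* is a function $\kappa\in C_c^\infty(\mathbb R^d)$ with $\int\kappa P=P(0)$ for every polynomial $P$ of degree at most $k$. A *score* is a function $w\in C_c^\infty(\mathbb R^{d+1})$ such that $\kappa_w(u)=\mathbb E\{\xi w(u,\xi)\}$ is a kernel. Put

$$b(\kappa)=\sup_{[g]\le1}\Big|g(0)-\int\kappa g\Big|,\qquad \mathrm{TV}(\kappa)=\int|\nabla\kappa|_K\,du,\qquad \mathrm{TV}(w)=\int|\nabla_uw|_K\,d\mu .$$

**Lemma 1.** *Let $K$ be as in Assumption 2. The constants $A(\lambda)$ and $B$ are finite and positive, and*

$$A(\lambda)=\inf_{\text{scores }w}\{b(\kappa_w)+\lambda\,\mathrm{TV}(w)+\|w\|_\mu\},\qquad B=\inf_{\text{kernels }\kappa}\{b(\kappa)+\mathrm{TV}(\kappa)\}.\tag{3.3}$$

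*Moreover, $A(\lambda)$ is the supremum of $g(0)$ over all $g$ with $[g]\le1$ such that, in the sense of distributions,*

$$yg(u)=\lambda\operatorname{div}_uF(u,y)+S(u,y)\tag{3.4}$$

*for some measurable $\bar K$-valued $F$ and some $S$ with $\|S\|_\mu\le1$. Likewise, $B$ is the supremum of $g(0)$ over all $g$ with $[g]\le1$ that are distributional divergences of measurable $\bar K$-valued fields.*

The three terms in the first infimum will be the smoothing bias, the bias caused by the attack, and the stochastic error.

### 3.2 Exact minimax risk

Given a bandwidth $h$ and a score $w$, put $N=nh^d$ and partition $\mathcal X$ into cubes of side $1/\lceil h^{-1}\log n\rceil$. Fix functions $\kappa_l\in C_c^\infty(\mathbb R^d)$ with $\int\kappa_l(u)u^{l'}du=1\{l=l'\}$ for $|l|,|l'|\le k$. On the cube with centre $x$, set $u_i'=(Z_i-x)/h$, taking differences in $[-1/2,1/2)^d$, and proceed in two steps.

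**Step 1.** Compute the pilot polynomial

$$\hat P(u)=\sum_{|l|\le k}\hat\theta_lu^l,\qquad \hat\theta_l=\frac1N\sum_{i=1}^n\kappa_l(u_i')Y_i.$$

**Step 2.** For $x+hu$ in the cube, put

$$\hat f(x+hu)=\hat P(u)+\sigma\Big\{\frac1N\sum_{i=1}^nw\Big(u_i',\frac{Y_i-\hat P(u_i')}{\sigma}\Big)-\int w\,d\mu\Big\},\tag{3.5}$$

and truncate the result to $[-L,L]$.

Let

$$\gamma=\frac{2\beta+d}{\beta+1},\qquad T(\lambda)=\sqrt{2\gamma\log\lambda}\quad(\lambda>1).$$

When $\lambda_n\to\lambda\in[0,\infty]$, define

$$\Psi_n=\begin{cases}A(\lambda)\,\psi_n,&\lambda<\infty,\\ B\,\{\lambda_n/T(\lambda_n)\}^{\beta/(\beta+1)}\,\psi_n,&\lambda=\infty.\end{cases}$$

**Theorem 1 (Upper bound).** *Suppose that Assumptions 1–2 hold and $\lambda_n\to\lambda\in[0,\infty]$. For every $\eta>0$ there are bandwidths and scores for which the estimator (3.5) satisfies*

$$\limsup_{n\to\infty}\ \Psi_n^{-1}\sup_{f\in\mathcal F}\sup_{\mathcal A}\mathbb E\,L_{\Delta_n}(f,\hat f)\le1+\eta .$$

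For $\lambda=\infty$, the score in the proof vanishes unless the standardized residual has absolute value close to $T(\lambda_n)$. The correction step thus uses only observations in the tails of the noise.

**Theorem 2 (Lower bound).** *Under the same conditions, $\liminf_{n\to\infty}V_n/\Psi_n\ge1$. This remains true if test inputs are not perturbed and each $\delta_i$ is drawn separately, from a law depending only on $f$ and $(X_i,Y_i)$.*

The functions and attacks in the proof are confined to small cubes in $[0,1]^d$. Hence Theorem 2 also holds in the non-periodic setting of Peng and Yang (2024) with uniform design.

The two bounds combine into a single formula.

**Theorem 3.** *Under Assumptions 1–2,*

$$V_n\sim A(\lambda_n)\,\psi_n .\tag{3.6}$$

*The function $A$ is continuous, concave and strictly increasing on $[0,\infty)$, and*

$$A(\lambda)\sim B\Big(\frac{\lambda}{\sqrt{2\gamma\log\lambda}}\Big)^{\beta/(\beta+1)}\qquad(\lambda\to\infty).\tag{3.7}$$

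*In particular, $V_n$ has the order (1.1) if and only if $\lambda_n=O(1)$. It is asymptotically equal to the minimax risk without attacks if and only if $\lambda_n\to0$.*

Theorems 1 and 3 answer Q1 and Q2. For instance, if $r_n=n^{-a}$ with $0<a<1/\gamma$, then

$$V_n\sim B\,L^{1/(\beta+1)}\Big(\frac{\sigma r_n}{\sqrt{2(1-a\gamma)\log n}}\Big)^{\beta/(\beta+1)},$$

which exceeds (1.1) by a power of $n$.

Formula (3.6) involves $K$ only through $\bar K$. An adversary who may change one coordinate of each input by $\pm r_n$ is therefore asymptotically as harmful as one who has the whole $\ell_1$-ball of radius $r_n$.

## 4 Applications

### 4.1 Univariate Hölder classes

For Lipschitz functions of one variable, the whole transition can be computed.

**Example 1.** *Let $d=\beta=1$ and $K=[-1,1]$. Put $\rho=\sqrt{2\lambda/|\xi|}$. Then $A(\lambda)$ is the unique $\tau>0$ with*

$$\tfrac23\,\mathbb E\big\{\xi^2(\tau-\rho)_+^2(\tau+2\rho)\big\}=1.\tag{4.1}$$

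At $\lambda=0$ this gives $V_n\sim(L\sigma^2\log n/n)^{1/3}$, in agreement with Korostelev (1993).

**Example 2.** *Let $d=1$ and $K=[-1,1]$, and let $\beta$ be a positive integer. Then*

$$B=\mathsf K_\beta\,\mathsf K_{\beta+1}^{-\beta/(\beta+1)},\qquad\text{where}\quad \mathsf K_j=\frac4\pi\sum_{i\ge0}\Big\{\frac{(-1)^i}{2i+1}\Big\}^{j+1}$$

*are the Favard constants. Thus $B=\sqrt2$ for $\beta=1$, and $B=(9/8)^{1/3}$ for $\beta=2$.*

### 4.2 The shape of the perturbation set

**Example 3.** *Let $\beta\le1$.*

*(i) If $K$ is the Euclidean unit ball of an $m$-dimensional subspace of $\mathbb R^d$, then*

$$B=\frac{m(\beta+1)}{\beta}\Big(\frac{\beta}{m+\beta}\Big)^{1/(\beta+1)}.$$

*(ii) If $K$ is the unit $\ell_p$-ball, $0<p\le\infty$, and $\Gamma=d^{3/2-1/(p\vee1)}$, then*

$$\tfrac12\,\Gamma^{\beta/(\beta+1)}\le B\le3\,\Gamma^{\beta/(\beta+1)}.$$

With clean training data and $\beta\le1$, the bounds of Peng and Yang (2024) determine the risk from the Euclidean diameter of $\Delta_n$ within a factor of two, in every dimension. This is no longer so here. For $\beta=1$, a segment, an $\ell_1$-ball and an $\ell_2$-ball of diameter two have

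$$B=\sqrt2,\qquad B\asymp d^{1/4},\qquad B=\frac{2d}{\sqrt{d+1}},$$

respectively.

## 5 Discussion

In our model, the formula "standard risk plus ideal adversarial loss" tolerates perturbed training inputs up to a radius of order $h_n^{\beta+1}$, and no further. This is polynomially smaller than the radius $h_n^{1\vee\beta}$ at which attacks on test inputs begin to matter.

The upper bound uses periodicity, the uniform design and the exact Gaussian law of the errors, and the estimator is not adaptive. We have not determined the constant on domains with a boundary, or for radii that decay more slowly than every power of $n$. All limits are taken with $d$ fixed.

## Appendix

Dividing the responses by $\sigma$, we assume $\sigma=1$. Constants $C,c_0>0$ may depend on the fixed parameters and on fixed auxiliary functions. They do not depend on $n$, $f$ or the attack.

In Sections A.2 and A.3 we set

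$$(h,t)=\begin{cases}(h_n,\ \lambda_n),&\lambda<\infty,\\ \big(h_n(\lambda_n/T)^{1/(\beta+1)},\ T\big)\ \text{ with }T=T(\lambda_n),&\lambda=\infty,\end{cases}$$

and $\epsilon=Lh^\beta$, $N=nh^d$, $s=r_n/h$. Then $\Psi_n$ equals $A(\lambda)\epsilon$ or $B\epsilon$, respectively. For large $n$, Assumption 2 gives

$$s=t\epsilon,\qquad t=O(\sqrt{\log n}),\qquad h_n\le h\le n^{-c_0},\qquad N\epsilon^2=\Big(\frac h{h_n}\Big)^{2\beta+d}\frac{2d\log n}{2\beta+d}.\tag{A.1}$$

Since $r_n=th\epsilon$, $th\to0$ and $t\epsilon\to0$, we also have

$$r_n^{1\wedge\beta}=o(\epsilon).\tag{A.2}$$

The proofs of Theorems 1 and 2 apply unchanged along subsequences of $n$.

### A.1 Proof of Lemma 1

Positivity follows by taking small multiples of fixed functions in (3.1) and (3.2). Let $A_1$ be the first infimum in (3.3), and let $A_2$ be the supremum under (3.4). Scores of product form exist, so $A_1<\infty$ by Taylor's theorem.

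*Step 1: $A(\lambda)\le A_1$ and $A_2\le A_1$.* If $[g]\le1$ and $w$ is a score, then $g(0)\le b(\kappa_w)+\langle w,yg\rangle$. For $g$ feasible in (3.1), integration by parts gives, for each $y$,

$$\int w(u,y)\,yg(u)\,du\le\lambda\int|\nabla_uw(u,y)|_K\,du+\|w(\cdot,y)\|_2\,D_\lambda(yg).\tag{A.3}$$

By the Cauchy–Schwarz inequality, $\langle w,yg\rangle\le\lambda\mathrm{TV}(w)+\|w\|_\mu$. The same bound follows directly from (3.4).

*Step 2: $A_1\le A_2$.* Let $\mathcal C$ be the set of triples $(g_0,F,S)$ such that:

- $[g_0]\le1$, and all derivatives of $g_0$ of orders $0,\dots,k$ vanish at $0$;
- $F$ is measurable on $\mathbb R^{d+1}$ with values in $\bar K$;
- $\|S\|_\mu\le1$.

This set is convex. It is compact for the product of the $C^k_{\rm loc}$, weak-star and weak topologies. Put

$$\Phi(w)=-\langle w,yg_0\rangle-\lambda\int\nabla_uw\cdot F\,d\mu+\langle w,S\rangle .$$

Since kernels reproduce polynomials, $A_1=\inf_w\max_{\mathcal C}\Phi(w)$. The expression is affine in $w$, and affine and continuous in the triple. By the minimax theorem (Fan, 1953), a single triple satisfies $\Phi(w)\ge A_1$ for all scores $w$.

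The scores form the affine subspace of $C_c^\infty(\mathbb R^{d+1})$ given by the finitely many equations $\langle w,yu^l\rangle=1\{l=0\}$, $|l|\le k$. A linear functional that is bounded below on this subspace is a linear combination of the defining functionals. Hence there is a polynomial $P$ of degree at most $k$ with $\Phi(w)=\langle w,yP\rangle$ for all $w\in C_c^\infty$, and $P(0)\ge A_1$. The function $g=g_0+P$ satisfies (3.4), $[g]\le1$ and $g(0)\ge A_1$.

*Step 3: $A_2\le A(\lambda)$.* Let $[g]\le1$ and let (3.4) hold. These conditions are preserved by translation in $u$ and by a change of sign, so Step 1 gives $\|g\|_\infty\le A_1$.

Mollify $g$, $F$ and $S$ in $u$. This preserves the constraints and changes $g(0)$ arbitrarily little. We may thus assume that $g$ and $F(\cdot,y)$ are smooth, with each derivative bounded uniformly in $y$, and that (3.4) holds pointwise in $u$ for almost every $y$.

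Let $E=\operatorname{span}K$ and $m=\dim E$, and write $u=(z,z')\in E\times E^\perp$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For small $\eta>0$ and $R\ge1/\eta$, put

$$\chi(u)=\zeta\Big(\frac{\log\|z\|}{\log R}\Big)\,\zeta(\eta\|z'\|).$$

The derivatives of $\chi$ of orders $1,\dots,k+1$ are $O(\eta)$, and $|\chi(u)-\chi(u')|\le C\eta^\alpha\|u-u'\|^\alpha$. Leibniz's rule therefore gives

$$[\chi g]\le1+C\eta^\alpha.\tag{A.4}$$

Moreover,

$$y\chi g=\lambda\operatorname{div}_u(\chi F)+\chi S-\lambda e,\qquad e=\nabla\chi\cdot F .$$

Because $F$ takes values in $E$, the function $e(\cdot,y)$ is supported in $\{R\le\|z\|\le R^2,\ \|z'\|\le2/\eta\}$, and $|e|\le C/(\|z\|\log R)$.

We claim that, for large $R$, there are smooth compactly supported fields $H(\cdot,y)$ with values in $\eta\bar K$ such that $\lambda\|e(\cdot,y)-\operatorname{div}H(\cdot,y)\|_2\le\eta$. If $m=1$, then $\|e(\cdot,y)\|_2^2\le C_\eta/R$, so $H=0$ works.

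If $m\ge2$, suppress $y$ and put

$$H_0(z,z')=z\int_0^1\tau^{m-1}e(\tau z,z')\,d\tau .$$

This field is smooth and satisfies

$$\operatorname{div}H_0=e,\qquad \|H_0\|\le C/\log R,\qquad \|H_0\|\le C_R\|z\|^{1-m}.$$

Since $\bar K$ contains a ball of $E$ centred at $0$, the field $H_0$ takes values in $\eta\bar K$ once $R$ is large. Let $H=\zeta(\|z\|/R')H_0$ with $R'\ge R^2$. Then $\|e-\operatorname{div}H\|_2^2\le C_{\eta,R}(R')^{-m}$, and a large $R'$ proves the claim.

The field $\chi F-H$ takes values in $(1+\eta)\bar K$, and

$$\|y\chi g-\lambda\operatorname{div}_u(\chi F-H)\|_2\le\|S(\cdot,y)\|_2+\eta .$$

With (A.4), this shows that $\chi g/(1+C\eta^\alpha)$ is feasible in (3.1), where we take $C\ge1$. Since $\chi(0)=1$, letting $\eta\to0$ gives $g(0)\le A(\lambda)$.

*Step 4: the constant $B$.* Repeat Steps 1 and 2 with kernels in place of scores, $\lambda=1$, $S=0$ and no variable $y$. They show that the second infimum in (3.3) equals the supremum of $g(0)$ over distributional solutions of $g=\operatorname{div}G$, with $[g]\le1$ and $G$ valued in $\bar K$. This supremum is at least $B$.

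Conversely, mollify such a pair and take $\chi(u)=\zeta(\eta\|u\|)$. Then $\chi G\in\mathcal V$. The function $\operatorname{div}(\chi G)=\chi g+\nabla\chi\cdot G$ equals $g(0)$ at the origin and has seminorm at most $1+C\eta^\alpha$. Dividing by this factor and letting $\eta\to0$ completes the proof. ∎

### A.2 Proof of Theorem 1

Consider scores $w=w_n$ whose supports in $u$ lie in a fixed ball. Let $W(y)$ be the largest absolute value of $w$ and of its partial derivatives of orders one and two on $\mathbb R^d\times[y-1/\log n,\,y+1/\log n]$. Suppose that

$$\mathbb EW(\xi)\le C\log n,\qquad\sup W\le CN\epsilon^2.\tag{A.5}$$

We first prove that, uniformly in $f$ and the attack,

$$\mathbb E\,L_{\Delta_n}(f,\hat f)\le\epsilon\Big[b(\kappa_w)+t\,\mathrm{TV}(w)+\{1+o(1)\}\Big(\frac{h_n}h\Big)^{\beta+d/2}\|w\|_\mu+o(1)\Big].\tag{A.6}$$

The derivatives of $f\in\mathcal F$ of orders $1,\dots,k$ have mean zero. By downward induction on the order, they are uniformly bounded. Hence $L_{\Delta_n}(f,\hat f)\le\|\hat f-f\|_\infty+Cr_n^{1\wedge\beta}$, and by (A.2) it suffices to bound $\mathbb E\|\hat f-f\|_\infty$.

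*Step 1: an event determined by the clean sample.* Choose $R$ so that $w$ and all $\kappa_l$ vanish for $\|u\|\ge R-1$. Fix a cube centre $x$ and let $u_i=(X_i-x)/h$. For large $n$, only indices with $\|u_i\|\le R$ contribute to the estimator. For these, $u_i'=u_i+sv_i$ with $v_i\in K$.

Let $P(u)=\sum_l\theta_lu^l$ be the Taylor polynomial of degree $k$ of $u\mapsto f(x+hu)$. Then

$$|f(x+hu)-P(u)|\le C\epsilon\|u\|^\beta,\qquad |\theta_l|\le Ch\quad(l\ne0).$$

Let $\varphi$ be a deterministic function with $|\varphi(u,y)|\le CW(y)1\{\|u\|\le R\}$. By (A.5), the sum $N^{-1}\sum_i\varphi(u_i,\xi_i)$ has variance at most $C\epsilon^2\log n$, and its terms are bounded by $C\epsilon^2$. Bernstein's inequality gives, with probability at least $1-n^{-3}$,

$$\Big|\frac1N\sum_i\varphi(u_i,\xi_i)-\int\varphi\,d\mu\Big|\le C\epsilon\log n.\tag{A.7}$$

We apply this to the functions

$$W(y)1\{\|u\|\le R\},\qquad|\nabla_uw|_K,\qquad u^l\,\partial_yw\ \ (|l|\le k),\qquad\epsilon^{-1}\{f(x+hu)-P(u)\}\,\partial_yw .$$

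Next, $\mathbb E|Y_i|^q1\{\|u_i\|\le R\}\le h^dC^qq!$ for all $q\geq1$, and $\log n/N\le C\epsilon^2$. The moment form of Bernstein's inequality gives, with probability $1-O(n^{-3})$,

$$\Big|\frac1N\sum_i\kappa_l(u_i)Y_i-\theta_l\Big|\le C\epsilon\quad(|l|\le k),\qquad\frac1N\sum_i|Y_i|\,1\{\|u_i\|\le R\}\le C.\tag{A.8}$$

The number of centres is $M_0\le(2h_n^{-1}\log n)^d\le n$. So the event $\Omega$ on which (A.7) and (A.8) hold at every centre has probability $1-O(n^{-2})$. Because $\hat f$ is truncated, the complement of $\Omega$ contributes $o(\epsilon)$ to the risk. Truncation cannot increase the error, so on $\Omega$ we analyse the untruncated estimator.

*Step 2: expansion on $\Omega$.* Since each $\kappa_l$ is Lipschitz, (A.8) implies, for every attack,

$$|\hat\theta_l-\theta_l|\le C(\epsilon+s)\le C\epsilon\sqrt{\log n}.\tag{A.9}$$

Put $e(u)=f(x+hu)-\hat P(u)$, which is $O(\epsilon\sqrt{\log n})$ for $\|u\|\le R$. The gradient of $\hat P$ is $O(h+\epsilon\sqrt{\log n})$ on bounded sets, so

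$$Y_i-\hat P(u_i')=\xi_i+e(u_i)+O(\epsilon n^{-c_0}).$$

Taylor's theorem now yields

$$\begin{aligned}w\{u_i',Y_i-\hat P(u_i')\}={}&w(u_i,\xi_i)+s\,v_i\cdot\nabla_uw(u_i,\xi_i)+e(u_i)\,\partial_yw(u_i,\xi_i)\\&+O(\epsilon n^{-c_0})\,W(\xi_i)1\{\|u_i\|\le R\}.\end{aligned}$$

Sum over $i$ and divide by $N$. By (A.5) and (A.7), the last term contributes $o(\epsilon)$. The second contributes, in absolute value, at most

$$s\{\mathrm{TV}(w)+C\epsilon\log n\}=t\epsilon\,\mathrm{TV}(w)+o(\epsilon).$$

For the third term, write $e=\{f(x+h\,\cdot)-P\}+(P-\hat P)$ and use (A.7) and (A.9). Gaussian integration by parts gives $\mathbb E\,\partial_yw(u,\xi)=\kappa_w(u)$, so this term contributes

$$\int\kappa_we+o(\epsilon)=\int\kappa_w(u)f(x+hu)\,du-\hat P(0)+o(\epsilon).$$

Since $[f(x+h\,\cdot)]\le\epsilon$, we obtain

$$|\hat f(x)-f(x)|\le\epsilon\{b(\kappa_w)+t\,\mathrm{TV}(w)+o(1)\}+|U_x|,\qquad U_x=\frac1N\sum_iw(u_i,\xi_i)-\int w\,d\mu .$$

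Points of the cube have $\|u\|\le C/\log n$. By (A.9) and the Taylor bound, $\hat f-f$ varies by $o(\epsilon)$ over the cube.

*Step 3: the stochastic term.* By Bernstein's inequality, $\pm U_x$ is sub-gamma with variance factor $\|w\|_\mu^2/N$ and scale $C\epsilon^2$. The maximal inequality for such variables (Boucheron et al., 2013, Corollary 2.6) gives

$$\mathbb E\max_x|U_x|\le\|w\|_\mu\sqrt{2\log(2M_0)/N}+C\epsilon^2\log(2M_0).$$

Here $\log(2M_0)\le\{1+o(1)\}\,d\log n/(2\beta+d)$. Together with (A.1), this proves (A.6).

*Step 4: choice of the score.* If $\lambda<\infty$, any fixed score satisfies (A.5). A near-minimizer in (3.3) gives the theorem.

If $\lambda=\infty$, fix a kernel $\kappa$, a number $c\in(0,1)$ and a nonzero smooth function $\zeta_0\ge0$ supported in $[0,1]$. With $T'=cT$, put

$$w(u,y)=\kappa(u)\,\omega(y),\qquad \omega(y)=C_T\operatorname{sign}(y)\,\zeta_0\{T'(|y|-T')\},$$

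where $C_T$ is chosen so that $\mathbb E\{\xi\omega(\xi)\}=1$. Then

$$\kappa_w=\kappa,\qquad \mathbb E|\omega(\xi)|\le1/T',\qquad C_T\asymp e^{T'^2/2}=\lambda_n^{c^2\gamma}.$$

The envelope $W$ is at most $CT^2C_T$, and it vanishes unless $\big||y|-T'\big|\le2/T'$. Hence $\mathbb EW(\xi)=O(T)$. Since $(h/h_n)^{2\beta+d}=(\lambda_n/T)^\gamma$ and $c<1$, both $\sup W$ and $\|w\|_\mu^2=O(C_T)$ are $o\{(h/h_n)^{2\beta+d}\}$.

Thus (A.5) holds, and (A.6) bounds the risk by $\epsilon\{b(\kappa)+c^{-1}\mathrm{TV}(\kappa)+o(1)\}$. Take $\kappa$ nearly optimal in (3.3) and $c$ close to $1$. ∎

### A.3 Proof of Theorem 2

*Step 1: reduction to one cell.* Let $g=g_n$ be smooth functions with $[g]\le1$ and $g(0)>0$. Assume that they are supported in a fixed ball and have uniformly bounded derivatives up to order $k$.

For a large fixed $R$, place $M=\lfloor1/(Rh)\rfloor^d$ disjoint cubic cells of side $Rh$ in $[0,1]^d$, with centres $x_1,\dots,x_M$. For $\theta\in\{\pm1\}^M$ let

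$$f_\theta(x)=\epsilon\sum_{j=1}^M\theta_j\,g\{(x-x_j)/h\},$$

extended periodically. For large $n$ we have $f_\theta\in\mathcal F$. Indeed, the Hölder condition needs checking only for two points in different supports. There it holds once the gap between the supports, in local coordinates, exceeds $(2\max_{|l|=k}\|D^lg\|_\infty)^{1/\alpha}$.

In a cell, use the coordinate $u=(x-x_j)/h$. Let $Q_0$ be the product of the uniform law on $[-R/2,R/2]^d$ and $N(0,1)$. A clean observation in a cell with sign $\pm$ has $Q_0$-density

$$p_\pm(u,y)=\exp\{\pm\epsilon yg(u)-\epsilon^2g(u)^2/2\}.$$

Our attacks will treat observations independently, keep them in their cells, and turn $p_\pm$ into densities $q_\pm$, with laws $Q_\pm$. The Bayes error for one sign, based on $\nu$ observations, is

$$\mathrm{err}(\nu)=\frac12\int\min(dQ_+^{\otimes\nu},dQ_-^{\otimes\nu}),$$

and it is nonincreasing in $\nu$. By Chernoff's bound, with probability tending to one every cell contains at most $\bar N=\lceil(1+1/\log n)R^dN\rceil$ observations.

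Give $\theta$ the uniform prior. Conditionally on the cell memberships, the signs and data of different cells are independent. So any procedure recovers all the signs with probability at most $\{1-\mathrm{err}(\bar N)\}^M+o(1)$. If some $\hat f(x_j)$ does not have the sign $\theta_j$, then $\|\hat f-f_\theta\|_\infty\ge\epsilon g(0)$. Therefore

$$M\,\mathrm{err}(\bar N)\to\infty\quad\Longrightarrow\quad V_n\ge\{1-o(1)\}\,\epsilon g(0).\tag{A.10}$$

*Step 2: realizing a vector field by moves in $K$.* For $F\in\mathcal V$ and $c\in(0,1)$, there are finitely many $v_j\in K$ and $a_j\in C_c^\infty(\mathbb R^d)$ with

$$cF=\sum_ja_jv_j,\qquad\sum_j|a_j|\le\sqrt c.\tag{A.11}$$

To see this, note that $\sqrt c\,\bar K$ is a compact subset of the interior of $\bar K$ relative to $\operatorname{span}K$. Each of its points is interior to a simplex whose vertices are finite convex combinations of points of $K$. Gluing barycentric coordinates by a partition of unity gives smooth probability weights $\pi_j$ with $z=\sum_j\pi_j(z)v_j$ near $\sqrt c\,\bar K$. Take $a_j=\sqrt c\,\chi\,\pi_j(\sqrt cF)$, where $\chi\in C_c^\infty$ has values in $[0,1]$ and equals $1$ on the support of $F$.

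Write $\nabla_j a(u,y)=a(u,y)-a(u-sv_j,y)$. Let $p>0$ be a $Q_0$-density, and let $a_j(u,y)$ be real functions, called *fluxes*, supported well inside the cell. Suppose that their positive and negative parts satisfy

$$\sum_j\{a_j^+(u,y)+a_j^-(u-sv_j,y)\}\le p(u,y).\tag{A.12}$$

Move an observation at $(u,y)$ by $sv_j$ with probability $a_j^+(u,y)/p(u,y)$, and by $-sv_j$ with probability $a_j^-(u-sv_j,y)/p(u,y)$. Otherwise leave it in place. In the original coordinates these moves lie in $\Delta_n$. Adding the inflows and subtracting the outflows shows that the new density is exactly

$$p-\sum_j\nabla_ja_j.\tag{A.13}$$

All fluxes below are supported in a fixed ball, and $R$ is chosen afterwards.

*Step 3: the case $\lambda<\infty$.* Let $g_0$ be feasible in (3.1) with $g_0(0)>0$. Fix $c\in(0,1)$ and put $g=cg_0$.

The map $y\mapsto yg_0$ is Lipschitz into $L^2$. Partition a long bounded interval of $y$ finely, and choose a near-minimizer for $D_\lambda(yg_0)$ on each piece. This gives fields $F(\cdot,y)\in\mathcal V$, taking finitely many values and vanishing for large $|y|$, with $\|yg_0-\lambda\operatorname{div}_uF\|_\mu<1/c$.

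Apply (A.11) to each value, with $a_j(\cdot,y)=0$ for large $|y|$. Then

$$S=yg-\lambda\sum_jv_j\cdot\nabla_ua_j\qquad\text{satisfies}\qquad\|S\|_\mu<1 .$$

Under the sign $\pm$, use the fluxes $\pm a_j$. The left side of (A.12) is at most $\sqrt c+O(s)$. It vanishes outside a bounded range of $y$, and on that range $p_\pm=1+O(\epsilon)$. So the attack is valid for large $n$, and $q_\pm=p_\pm\mp\sum_j\nabla_ja_j$.

Let $\ell_\pm=\log q_\pm$. Since $s=\lambda_n\epsilon$, we have $\ell_\pm/\epsilon\to\pm S$ pointwise and $|\ell_\pm|\le C\epsilon(1+|y|)$. As $\int q_\pm\,dQ_0=1$, dominated convergence gives

$$-\int\ell_\pm\,dQ_0=\int(e^{\ell_\pm}-1-\ell_\pm)\,dQ_0=\frac{\epsilon^2}{2R^d}\{\|S\|_\mu^2+o(1)\},\qquad\int\ell_\pm^2\,dQ_0=O(\epsilon^2).$$

By (A.1), $\bar N\epsilon^2/(2R^d)\sim\log M$. Under $Q_0^{\otimes\bar N}$, both log-likelihood ratios thus have mean $-\{\|S\|_\mu^2+o(1)\}\log M$ and variance $O(\log M)$. By Chebyshev's inequality, with probability tending to one both likelihood ratios exceed $M^{-\|S\|_\mu^2-o(1)}$. Hence

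$$\mathrm{err}(\bar N)\ge M^{-\|S\|_\mu^2-o(1)}.$$

Since $\|S\|_\mu<1$, (A.10) gives $\liminf V_n/\epsilon\ge cg_0(0)$. Let $c\to1$ and take the supremum over $g_0$.

*Step 4: the case $\lambda=\infty$.* Now $N\epsilon^2$ may be a power of $n$, so cancellation to first order is not enough. We make the two laws agree exactly on $\{|y|\le T\}$.

Let $G$ be feasible in (3.2) with $\operatorname{div}G(0)>0$. Fix $c\in(0,1)$ and write $cG=\sum_{j\ge1}a_jv_j$ as in (A.11). The discrete divergence

$$g_1=s^{-1}\sum_{j\ge1}\nabla_ja_j$$

is supported in a fixed ball and converges to $c\operatorname{div}G$ uniformly with all derivatives. Hence $[g_1]\le1$ for large $n$.

Fix $v_0\in K\setminus\{0\}$ and a large constant $R_1$. Put $\nu=\lceil R_1/s\rceil$, $z=\nu sv_0$, and

$$g=g_1-g_1(\cdot-z),\qquad\tilde a_j=a_j-a_j(\cdot-z).$$

For large $R_1$ the shifted and unshifted supports are far apart. Then $[g]\le1$ as in Step 1, $\sum_j|\tilde a_j|\le\sqrt c$, and $g(0)\to c\operatorname{div}G(0)$.

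For $|y|\le T$ and the sign $\pm$, use the fluxes $\pm(y/T)\tilde a_j$. Because $s=T\epsilon$, formula (A.13) gives the densities $p_\pm\mp\epsilon yg$. Their difference is $\varrho_y(g(u))$, where

$$\varrho_y(\tau)=2e^{-\epsilon^2\tau^2/2}\sinh(\epsilon y\tau)-2\epsilon y\tau .$$

This function is odd in $\tau$, and it is $O(s^3)$ for bounded $\tau$ and $|y|\le T$. Oddness and the disjointness of the supports give

$$\varrho_y(g(u))=\varrho_y(g_1(u))-\varrho_y(g_1(u-z))=\nabla_0a_0(u,y),$$

where

$$a_0(u,y)=\sum_{i=0}^{\nu-1}\varrho_y\{g_1(u-isv_0)\}=O(s^2).$$

Under the sign $+$, add the flux $a_0$ along $v_0$ for $|y|\le T$. The left side of (A.12) is at most $\sqrt c+O(s)$, while $p_\pm=1+O(s)$ for $|y|\le T$. So both attacks are valid for large $n$. They give $q_+=q_-$ for $|y|\le T$, and $q_\pm=p_\pm$ for $|y|>T$.

Since $\epsilon T\to0$, the squared Hellinger distance satisfies

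$$\mathsf H^2=\int(\sqrt{q_+}-\sqrt{q_-})^2dQ_0\le C\epsilon^2\,\mathbb E\big[\xi^2e^{C\epsilon|\xi|}1\{|\xi|>T\}\big]\le C\epsilon^2Te^{-T^2/2}.$$

We have $e^{-T^2/2}=\lambda_n^{-\gamma}$ and $\gamma>1$. Hence (A.1) gives $\bar N\mathsf H^2\le CT^{1-\gamma}\log n=o(\log n)$. Le Cam's inequality yields

$$\mathrm{err}(\bar N)\ge\tfrac14(1-\mathsf H^2/2)^{2\bar N}=n^{-o(1)}.$$

As $M\ge n^{c_0}$, (A.10) gives $\liminf V_n/\epsilon\ge c\operatorname{div}G(0)$. Let $c\to1$ and take the supremum over $G$. ∎

### A.4 Proof of Theorem 3

By (3.3), $A$ is an infimum of nondecreasing affine functions. It is therefore nondecreasing, concave and upper semicontinuous, and hence continuous on $[0,\infty)$.

To prove (3.7), take any sequence $\lambda^{(j)}\to\infty$. Write $V_n(\lambda)$ for the minimax risk when $\lambda_n=\lambda$. By Theorems 1 and 2 for finite $\lambda$, there are $n_1<n_2<\cdots$ with $\log n_j\ge\lambda^{(j)}$ and

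$$\Big|\frac{V_{n_j}(\lambda^{(j)})}{A(\lambda^{(j)})\psi_{n_j}}-1\Big|\le\frac1j .$$

Assumption 2 holds along this subsequence. Theorems 1 and 2 for $\lambda=\infty$ then give

$$V_{n_j}(\lambda^{(j)})\sim B\{\lambda^{(j)}/T(\lambda^{(j)})\}^{\beta/(\beta+1)}\psi_{n_j}.$$

Comparing the two displays proves (3.7). A concave, nondecreasing and unbounded function is strictly increasing.

For a general sequence $\lambda_n$, every subsequence has a further subsequence that converges in $[0,\infty]$. Along it, $V_n\sim\Psi_n\sim A(\lambda_n)\psi_n$, by continuity or by (3.7). This proves (3.6).

The same subsequence argument and (A.2) show that $r_n^{1\wedge\beta}=o(V_n)$. So $V_n$ has the order (1.1) exactly when $A(\lambda_n)$ is bounded, that is, when $\lambda_n=O(1)$. Finally, $A(\lambda_n)\to A(0)$ if and only if $\lambda_n\to0$. ∎

### A.5 Proof of Example 1

The left side of (4.1) increases continuously and strictly from $0$ to $\infty$, so $\tau$ is well defined. Let

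$$g(u)=(\tau-|u|)_+,\qquad\rho=\sqrt{2\lambda/|y|},\qquad S(u,y)=y\min\{g(u),(\tau-\rho)_+\}.$$

Direct integration shows that (4.1) states $\|S\|_\mu=1$. For each $y$, the function $yg-S$ is even in $u$, has constant sign, and has $L^1$-norm $|y|(\tau\wedge\rho)^2\le2\lambda$. Its odd primitive is thus bounded by $\lambda$. So (3.4) holds, and $A(\lambda)\ge\tau$ by Lemma 1.

For the converse, note that

$$\int S\,(yg-S)\,du=2\lambda|y|(\tau-\rho)_+=\lambda\int|\partial_uS|\,du .$$

Hence $\langle S,yg\rangle=1+\lambda\mathrm{TV}(S)$. Let $\tilde g$ be feasible in (3.1). Inequality (A.3) also applies to the Lipschitz function $S(\cdot,y)$, and it gives $\langle S,y\tilde g\rangle\le1+\lambda\mathrm{TV}(S)$. Therefore $\langle yS,\tilde g-g\rangle\le0$.

The function $yS$ is nonnegative and nonzero, and it vanishes for $|u|>\tau$. For $|u|\le\tau$ we have $\tilde g(u)-g(u)\ge\tilde g(0)-\tau$. It follows that $\tilde g(0)\le\tau$. ∎

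### A.6 Proof of Example 2

By Lemma 1, $B$ is the supremum of $G'(0)$ over functions on $\mathbb R$ with $\|G\|_\infty\le1$ and $G^{(\beta)}$ Lipschitz with constant $1$. The inequality of Kolmogorov (1939) states that

$$\|G'\|_\infty\le\mathsf K_\beta\,\mathsf K_{\beta+1}^{-\beta/(\beta+1)}\,\|G\|_\infty^{\beta/(\beta+1)}\,\|G^{(\beta+1)}\|_\infty^{1/(\beta+1)}.$$

Equality holds for all translates, dilates and multiples of the Euler spline of degree $\beta+1$. This gives the stated value. ∎

### A.7 Proof of Example 3

For $\beta\le1$, every smooth compactly supported probability density $\kappa$ is a kernel, and $b(\kappa)\le\int\|u\|^\beta\kappa(u)\,du$.

(i) Write $u=(z,z')$ with $z$ in the given subspace. Put

$$\tau=\min_{\rho>0}\Big\{\frac{m\rho^\beta}{m+\beta}+\frac m\rho\Big\}.$$

The minimum is attained at $\rho^{\beta+1}=(m+\beta)/\beta$ and equals the stated constant. In (3.3), take mollifications of the uniform density on $\{\|z\|\le\rho,\ \|z'\|\le\eta\}$ and let $\eta\to0$. This gives $B\le\tau$.

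Conversely, $g(u)=(\tau-\|z\|^\beta)_+$ satisfies $[g]\le1$. It is the divergence of the radial field in $z$ whose length at $\|z\|=\rho$ is

$$\rho^{1-m}\int_0^\rho x^{m-1}(\tau-x^\beta)_+\,dx .$$

For $\rho^\beta\le\tau$, this length equals $\tau\rho/m-\rho^{\beta+1}/(m+\beta)$, which is at most $1$ by the definition of $\tau$. For larger $\rho$ it is nonincreasing. Lemma 1 gives $B\ge\tau$.

(ii) For $p<1$ the convex hull of $K$ is the $\ell_1$-ball, so assume $p\ge1$. Let $\kappa$ be the product of $d$ Laplace densities with scale $\rho/\sqrt d$. Then $\int\|u\|^\beta\kappa\le(\sqrt2\rho)^\beta$ and $\mathrm{TV}(\kappa)=\Gamma/\rho$. Take $\rho=\Gamma^{1/(\beta+1)}$, and approximate $\kappa$ by smooth truncation and mollification. This gives $B\le(1+\sqrt2)\Gamma^{\beta/(\beta+1)}$.

For the lower bound, the field with coordinates $G_i(u)=d^{-1/p}\sin(\sqrt d\,u_i/\rho)$ takes values in $K$. Its divergence $g$ satisfies $g(0)=\|g\|_\infty=\Gamma/\rho$ and $\|\nabla g\|\le\Gamma/\rho^2$. Hence $[g]\le2\Gamma/\rho^{\beta+1}$. With $\rho=(2\Gamma)^{1/(\beta+1)}$, Lemma 1 gives $B\ge\Gamma/\rho\ge\frac12\Gamma^{\beta/(\beta+1)}$. ∎
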